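# Learning Hidden Clusters of Large-Margin Classifiers Using Weighted Majority Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that weighted majority voting lets $n$ on-line classification tasks share their examples without being told which tasks are related. An adversary chooses the tasks, the labels, and the instances, which lie in the Euclidean unit ball. We give a deterministic polynomial-time algorithm with two guarantees, stated here up to logarithmic factors. First, if the tasks have linear separators of margin $1/\sqrt m$ in a common unknown $k$-dimensional subspace, it makes at most $km+n\sqrt{km}$ mistakes. Second, on every set of $N$ tasks with a common separator of that margin, it makes at most $m+Nm^{2/3}$ mistakes, whatever happens on the other tasks. Learning these $N$ tasks separately can cost $Nm$ mistakes. Both bounds extend to non-separable data, with an additive term proportional to the hinge loss.

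For the special case of binary relations, Goldman and Warmuth obtained a cost of about $\sqrt m$ per task. We give evidence that for general classifiers the exponent $2/3$ in our second guarantee is optimal. A polynomial-time algorithm with a smaller exponent would solve a planted testing problem, and we prove that on this problem every sum of functions of few tasks has vanishing advantage.

**Keywords:** on-line learning, mistake-bounded learning, weighted majority voting, multitask learning, large-margin classification

## 1. Introduction

In this paper we study learners that can save mistakes by cooperating but do not know with whom to cooperate. Goldman and Warmuth (1995) considered this situation for a binary relation, that is, an $n\times m$ matrix of bits with $k$ distinct rows. They placed one learner at each row and one multiplicative weight on each pair of rows, and proved a bound of $km+n\sqrt{3m\lg k}$ mistakes. The first term is the cost of learning each row type once. The second is the cost of not knowing the clusters. They asked whether this ability to cluster can be used elsewhere. We show that it extends to all large-margin linear classifiers.

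There are $n$ *tasks*. In each *trial* an adversary names a task $i$ and an *instance* $x\in\mathbb R^D$ with $\|x\|\le1$. The learner predicts a label and then receives the correct label $y\in\{-1,+1\}$. The adversary may interleave the tasks in any order and may see the learner's entire state. A vector $w$ *separates* a task if $y\langle w,x\rangle\ge1$ in all trials of that task. Thus a separator with $\|w\|^2\le m$ has margin at least $1/\sqrt m$. A binary relation is the special case in which tasks are rows, column $j$ is the basis vector $e_j$, and each row, written with entries $\pm1$, is its own separator.

Suppose the tasks fall into $k$ *clusters*, each having a common separator of squared norm at most $m$. One Perceptron per task makes at most $nm$ mistakes. If the clusters were known, one Perceptron per cluster would make at most $km$. A weighted majority vote over all partitions (Littlestone & Warmuth, 1994) makes $O(km+n\lg k)$ mistakes, but takes exponential time. We ask how much of this saving is available in polynomial time.

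Our main contribution is a deterministic polynomial-time algorithm with the following guarantee. Simultaneously for every set $R$ of tasks having a common separator $w$, the number of mistakes on $R$ is

$$O(\|w\|^2)+\tilde O\big(|R|\,\|w\|^{4/3}\big).$$

Here $\tilde O$ hides powers of $\log(nDT)$, where $T$ is a known bound on the number of trials.[1] Hence $k$ clusters cost $O(km)+\tilde O(nm^{2/3})$ mistakes, for every $k$. The algorithm is told neither $k$ nor $m$. It also makes only $\tilde O(km+n\sqrt{km})$ mistakes when the $n$ separators merely lie in a common $k$-dimensional subspace. Both bounds tolerate noise, and the algorithm can be used with kernels.[2]

A second contribution is evidence that the change of exponent from $1/2$ to $2/3$ is necessary. We describe a planted testing problem that would be solved by any polynomial-time learner with a smaller exponent in the per-cluster guarantee. We prove that no statistic of low order separates its two distributions. That the problem is hard for all polynomial-time algorithms is a hypothesis, which we do not derive from a standard assumption.

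To our knowledge, no polynomial-time algorithm was known to have a cost of $m^{1-\Omega(1)}$ per task for adversarial instances, unknown clusters and general $k$. For binary relations, matrix weights give $\tilde O(k(n+m))$ mistakes (Hazan, Kale & Shalev-Shwartz, 2012; Herbster, Pasteris & Pontil, 2016), and we do not improve on that case. The closest work is that of Herbster, Pasteris and Tse (2020), who treat tasks sharing a few unknown kernel classifiers. Their cost per task is smaller than ours, but their comparators must take the values $\pm1$ on all instances, as the rows of a relation do. The multitask Perceptron of Cavallanti, Cesa-Bianchi and Gentile (2010) is given the relationships among the tasks. Laforgue, Della Vecchia, Cesa-Bianchi and Rosasco (2022) learn these relationships when tasks arrive in random order.

In the batch setting, the trace norm bounds of Maurer and Pontil (2013) depend on the spectrum of the instances. Kong, Somani, Song, Kakade and Oh (2020) cluster regression tasks by comparing per-task averages, assuming isotropic instances. Bairaktari, Blanc, Tan, Ullman and Zakynthinou (2023) give an efficient distribution-free algorithm when the shared features are coordinates. Deng and Qiao (2024) bound the sample complexity for general classes and show that the associated empirical risk minimization is NP-hard.

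The analysis of Goldman and Warmuth uses the fact that the instances of one row are orthogonal. General instances may crowd into a few directions, and chance agreement in those directions then hides the agreement that signals a common separator. Our main idea is to orthogonalize each task's mistakes on-line. This subtracts old examples from new ones, which could destroy the margin. We prevent that with extra voters whose only purpose is to keep the net coefficient of every old example close to one.

Section 2 describes the voting rule, and Section 3 presents the algorithm. Section 4 introduces noise and proves the bound for a shared subspace. Section 5 contains the main theorem and the evidence for its optimality. Section 6 lists open problems.

## 2. Preliminaries

Our algorithm changes its state only after a mistake. We therefore number the mistakes $t=1,2,\ldots$ and write $(i_t,x_t,y_t)$ for the $t$-th one. Let $M_i$ be the set of mistakes made on task $i$. Put $\mu_i=|M_i|$ and $\mu_R=\sum_{i\in R}\mu_i$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

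An *expert of size $b$* keeps a weight $\omega$, initially 1, and a symmetric $b\times b$ matrix $H$, initially 0. Before the label is revealed, it *proposes* a symmetric $b\times b$ matrix $Z$. Its *vote* is

$$g=\frac{\Phi_{+1}-\Phi_{-1}}{\Phi_{+1}+\Phi_{-1}},\qquad\text{where }\ \Phi_y=\operatorname{tr}\exp\big(H+yZ-Z^2/2\big).$$

When $b=1$, the vote is simply $\tanh Z$. The learner predicts the sign of $\sum\omega g$, summed over the experts, with ties broken arbitrarily. After a mistake with correct label $y$, every expert performs the update

$$\omega\leftarrow(1+yg)\,\omega,\qquad H\leftarrow H+yZ-Z^2/2. \tag{1}$$

For votes in $\{0,\pm(1-\gamma)\}$, this weight update is that of Goldman and Warmuth. The following lemma is a standard potential argument; compare Tsuda, Rätsch and Warmuth (2005), Tropp (2012), and Foster, Rakhlin and Sridharan (2018).

LEMMA 1 *In a pool of $W$ experts, the proposals $Z_t$ of any expert of size $b$ satisfy, at all times,*

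$$\sum_t y_tZ_t\ \preceq\ \ln(bW)\,I+\frac12\sum_tZ_t^2 .$$

**Proof:** In a mistake we have $y\sum\omega g\le0$, so the total weight never increases. All weights are positive, and so each is at most $W$.

Lieb (1973) proved that $A\mapsto\operatorname{tr}\exp(B+\ln A)$ is concave on positive definite matrices, for every symmetric $B$. Apply this with $B=H-Z^2/2$ and $A=e^{\pm Z}$. Since $\ln\cosh Z\preceq Z^2/2$ and $\operatorname{tr}\exp$ is monotone,

$$\tfrac12(\Phi_{+1}+\Phi_{-1})\le\operatorname{tr}\exp\big(H-Z^2/2+\ln\cosh Z\big)\le\operatorname{tr}e^H .$$

Hence $1+yg=2\Phi_y/(\Phi_{+1}+\Phi_{-1})\ge\Phi_y/\operatorname{tr}e^H$. Multiplying over all mistakes gives $\omega\ge(\operatorname{tr}e^H)/b$ for the current $H$. Therefore the largest eigenvalue of $H$ is at most $\ln(bW)$. ■

## 3. Our Algorithm for Sharing Examples

The algorithm takes an accuracy $0<\varepsilon\le1/8$ and a positive integer $T$. **All statements about it hold as long as it has made at most $T$ mistakes in total.** This is automatic if $T$ bounds the number of trials. Put

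$$L=\ln\big(5n^2T(n+D)\big),\qquad K=\frac{2L}{\varepsilon^2},\qquad \kappa=K+1,\qquad J=\lfloor\lg T\rfloor+1 .$$

Note that $\kappa\le3L/\varepsilon^2$ and $J\le2L$.

Suppose instance $x$ arrives for task $i$. We regress $x$ on the earlier mistakes of the same task. That is, we find the coefficients $(\beta_s)_{s\in M_i}$ that minimize

$$\Big\|x-\sum_{s\in M_i}\beta_sx_s\Big\|^2+K\sum_{s\in M_i}\beta_s^2, \tag{2}$$

and we call $r=x-\sum_s\beta_sx_s$ the *residual*. We set $\beta_s=0$ for all other $s\le T$. If the trial becomes mistake $t$, we denote these quantities by $\beta_{t,s}$ and $r_t$. Each task maintains the *summary*

$$v_i=\sum_{t\in M_i}y_tr_t .$$

There are three kinds of experts.

- **Guards.** For each $s\le T$ and $\sigma=\pm1$, an expert of size 1 proposes $\sigma\varepsilon K\beta_s$.

- **The subspace expert.** One expert of size $D+n$ proposes
$$\eta\begin{pmatrix}0&re_i^{\top}\\ e_ir^{\top}&0\end{pmatrix},\qquad\text{where }\ \eta=\sqrt{\frac{2L}{n\kappa}}$$
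and $e_i\in\mathbb R^n$ is the basis vector of the current task.

- **Pair experts.** For each unordered pair of tasks, possibly equal, and each $0\le j<J$, there is an expert of size 1. If the pair consists of the current task $i$ and a task $a$, this expert proposes
$$\eta_j\langle r,v_a\rangle,\qquad\text{where }\ \eta_j=\frac{\sqrt{2L}}{2^jJ\kappa}.$$
Otherwise it proposes 0.

```
Learn-Tasks(ε, T)

Give every expert weight 1. For every task i set v_i = 0, M_i = ∅.
In each trial:
1. Receive a task i and an instance x.
2. Compute the coefficients β and the residual r from (2).
3. Collect the votes and predict the sign of their weighted sum.
4. Receive the label y.
5. If the prediction was wrong:
      update every expert by (1),
      add the trial to M_i,
      set v_i ← v_i + y r.
```

*Figure 1.* The prediction algorithm. Theorem 1 uses the guards and the subspace expert. Theorem 2 uses the guards and the pair experts.

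The pool has at most $2T+n^2T+1$ experts, so Lemma 1 holds for each of them with $L$ in place of $\ln(bW)$. Guards of future mistakes vote 0 and need not be stored. A trial therefore takes time polynomial in $n$, $D$, $\lg T$ and the number of mistakes so far.[3]

The residual is related to the whitening in the second-order Perceptron (Cesa-Bianchi, Conconi & Gentile, 2005). To analyze it we give every example a private coordinate. This device was used for the Perceptron by Freund and Schapire (1999), and for balancing vectors by Harshaw, Sävje, Spielman and Zhang (2024).

LEMMA 2 *For every task $i$:*

*(a) $\|r_t\|\le1$ for all $t\in M_i$;*

*(b) $\sum_{t\in M_i}r_tr_t^{\top}\preceq\kappa I$;*

*(c) $\big\|\sum_{t\in S}y_tr_t\big\|^2\le\kappa|S|$ for all $S\subseteq M_i$;*

*(d) $\sum_{t>s}\beta_{t,s}^2\le1/K$ for all $s\in M_i$.*

**Proof:** Comparing the minimum of (2) with its value at $\beta=0$ gives (a).

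Let $f_1,\ldots,f_T$ be the standard basis of $\mathbb R^T$, and put $\tilde x_t=(x_t,\sqrt K f_t)$. Then $\|\tilde x_t-\sum_{s<t}\beta_s\tilde x_s\|^2$ equals expression (2) plus $K$. So the vectors

$$\tilde r_t=\tilde x_t-\sum_{s<t}\beta_{t,s}\tilde x_s=\Big(r_t,\ \sqrt K\big(f_t-\sum_{s<t}\beta_{t,s}f_s\big)\Big),\qquad t\in M_i,$$

are the result of applying Gram–Schmidt orthogonalization to the $\tilde x_t$, $t\in M_i$. They are pairwise orthogonal and have squared norm at most $\kappa$. This gives (c).

By Bessel's inequality, $\sum_{t\in M_i}\langle\tilde r_t,\tilde u\rangle^2\le\kappa\|\tilde u\|^2$ for every $\tilde u$. Taking $\tilde u=(u,0)$ gives (b). Taking $\tilde u=(0,f_s)$ gives $K\big(1+\sum_{t>s}\beta_{t,s}^2\big)\le K+1$, which is (d). ■

## 4. Non-Pure Tasks and Shared Subspaces

Related tasks are rarely separated exactly by one vector. We define the *noise* of task $i$ with respect to $w$ as the hinge loss

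$$\alpha_i(w)=\sum\max\{0,\,1-y\langle w,x\rangle\},$$

summed over the trials of task $i$. It is zero exactly when $w$ separates the task. For a binary relation and $w\in\{\pm1\}^m$, it is twice the number of revealed entries in which row $i$ differs from $w$.

The next lemma is the key to both of our bounds. It says that the summaries make nearly the same progress as the Perceptron's weight vector, although they are built from residuals.

LEMMA 3 *For every task $i$ and every vector $w$,*

$$\langle w,v_i\rangle\ \ge\ (1-\varepsilon)\mu_i-(1+\varepsilon)\alpha_i(w).$$

**Proof:** Fix $s\in M_i$. Apply Lemma 1 to the two guards of $s$ and use Lemma 2(d). This gives

$$\varepsilon K\Big|\sum_{t>s}y_t\beta_{t,s}\Big|\le L+\frac{\varepsilon^2K}2=\varepsilon^2K .$$

So the number $\lambda_s=1-y_s\sum_{t>s}y_t\beta_{t,s}$ lies in $[1-\varepsilon,1+\varepsilon]$. Expanding the residuals and collecting the coefficient of each instance, we obtain

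$$v_i=\sum_{s\in M_i}\Big(y_s-\sum_{t>s}y_t\beta_{t,s}\Big)x_s=\sum_{s\in M_i}\lambda_sy_sx_s .$$

Let $h_s\ge0$ be the hinge loss of $w$ in mistake $s$. Then $y_s\langle w,x_s\rangle\ge1-h_s$, and hence $\langle w,v_i\rangle\ge\sum_s\lambda_s-\sum_s\lambda_sh_s$. The lemma follows. ■

It remains to bound the summaries from above. We begin with tasks that share a representation.

THEOREM 1 *Let $R$ be any set of $N$ tasks. Let $w_i$, $i\in R$, be any vectors with $\|w_i\|^2\le m$ that lie in a subspace of dimension $k$, and put $\alpha=\sum_{i\in R}\alpha_i(w_i)$. As long as Learn-Tasks$(\varepsilon,T)$ has made at most $T$ mistakes,*

$$\mu_R\le\frac{Lkm+2(1+\varepsilon)\alpha+4(L/\varepsilon)\sqrt{kmnN}}{1-2\varepsilon}.$$

**Proof:** Let $V$ be the matrix with columns $v_1,\ldots,v_n$. The square of the subspace expert's proposal is block diagonal, with blocks $\eta^2rr^{\top}$ and $\eta^2\|r\|^2e_ie_i^{\top}$. Evaluate the inequality of Lemma 1 at a vector $(u,z)\in\mathbb R^D\times\mathbb R^n$. By Lemma 2(a) and (b),

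$$2\eta\langle u,Vz\rangle\le L\big(\|u\|^2+\|z\|^2\big)+\frac{\eta^2}2\Big(n\kappa\|u\|^2+\sum_i\mu_iz_i^2\Big)=2L\|u\|^2+\frac L{n\kappa}\sum_i(n\kappa+\mu_i)z_i^2 .$$

Choosing $u=\eta Vz/(2L)$ yields

$$\|Vz\|^2\le L\sum_i(n\kappa+\mu_i)z_i^2 . \tag{3}$$

Let $u_1,\ldots,u_k$ be an orthonormal basis of the subspace. Define $z^{(j)}_i=\langle w_i,u_j\rangle$ for $i\in R$, and $z^{(j)}_i=0$ otherwise. By the Cauchy–Schwarz inequality and (3),

$$\sum_{i\in R}\langle w_i,v_i\rangle=\sum_{j=1}^k\langle u_j,Vz^{(j)}\rangle\le\Big(k\sum_{j}\|Vz^{(j)}\|^2\Big)^{1/2}\le\sqrt{Lkm(\mu_R+\kappa nN)} .$$

Combining this with Lemma 3 gives

$$(1-\varepsilon)\mu_R\le(1+\varepsilon)\alpha+\frac{Lkm+\mu_R}2+\sqrt{\kappa LkmnN}.$$

The theorem follows by rearranging and using $\kappa\le3L/\varepsilon^2$. ■

For $R=\{1,\ldots,n\}$ and $\varepsilon=1/8$, the bound is $O(\alpha+Lkm+Ln\sqrt{km})$. In the noise-free case this matches, up to a factor $O(L)$, the bound that Goldman, Rivest and Schapire (1993) proved for binary relations. It gives no saving once $k\ge m$. In the next section we remove $k$ from the cost per task.

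## 5. A Bound for Every Cluster

In this section we analyze the pair experts and then examine whether the resulting exponent can be improved.

### 5.1. The Analysis

We first outline the argument, ignoring logarithms and noise. Suppose that each of $N$ tasks with a common separator has made $d$ mistakes. By Lemma 3, the sum of their summaries has squared norm at least about $N^2d^2/m$. The pair experts keep the inner product of any two distinct summaries below about $\sqrt d$. So the same squared norm is at most about $Nd+N^2\sqrt d$. Comparing the two estimates gives $d\lesssim m/N+m^{2/3}$.

One difficulty is that the summary of task $a$ keeps changing while task $i$ consults it. We handle this with the dyadic decomposition from the Rademacher–Menshov inequality. Let $v_a(t)$ denote the summary of task $a$ just before mistake $t$.

LEMMA 4 *For all tasks $i$ and $a$, not necessarily distinct,*

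$$\sum_{t\in M_i}\langle r_t,v_a(t)\rangle^2\le J^2\kappa^2\mu_a .$$

**Proof:** List $M_a$ in increasing order. A *block* consists of the elements in positions $q2^j+1,\ldots,(q+1)2^j$, for integers $q,j\ge0$ with $(q+1)2^j\le\mu_a$. For a block $S$, put $v_S=\sum_{s\in S}y_sr_s$. There are at most $J$ block lengths, and blocks of equal length are disjoint. So Lemma 2(c) gives $\sum_S\|v_S\|^2\le J\kappa\mu_a$.

Every prefix of the list is a disjoint union of at most $J$ blocks. By the Cauchy–Schwarz inequality,

$$\langle r_t,v_a(t)\rangle^2\le J\sum_S\langle r_t,v_S\rangle^2,$$

where the sum runs over all blocks. Summing over $t\in M_i$ and applying Lemma 2(b) bounds the total by $J\kappa\sum_S\|v_S\|^2\le J^2\kappa^2\mu_a$. ■

LEMMA 5 *For every set $R$ of $N$ tasks,*

$$\Big\|\sum_{i\in R}v_i\Big\|^2\le\mu_R+4J\kappa\sqrt L\,N^{3/2}\sqrt{\mu_R}.$$

**Proof:** Fix tasks $i$ and $a$, and write the proposals of their $j$-th pair expert as $\eta_jz_t$. Put $X=\sum_ty_tz_t$. Following the changes of the summaries one mistake at a time, we see that

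$$\langle v_i,v_a\rangle=X\quad\text{if } i\ne a,\qquad\qquad\|v_i\|^2=\sum_{t\in M_i}\|r_t\|^2+2X\quad\text{if } i=a .$$

Let $\nu=\mu_i+\mu_a$ in the first case and $\nu=\mu_i$ in the second. Lemma 4 gives $\sum_tz_t^2\le J^2\kappa^2\nu$. So by Lemma 1, for every $0\le j<J$,

$$X\le\frac L{\eta_j}+\frac{\eta_j}2J^2\kappa^2\nu=J\kappa\sqrt{L/2}\,\big(2^j+\nu2^{-j}\big).$$

If $\nu\ge1$, take $j=\lfloor\lg\sqrt\nu\rfloor$, which is less than $J$ because $\nu\le T$. Then $2^j+\nu2^{-j}\le\frac52\sqrt\nu$, so $X\le2J\kappa\sqrt{L\nu}$. The same bound is trivial if $\nu=0$. Using Lemma 2(a) in the case $i=a$, we conclude that

$$\langle v_i,v_a\rangle\le\mu_i\,\mathbf 1[i=a]+2J\kappa\sqrt L\,\big(\sqrt{\mu_i}+\sqrt{\mu_a}\big).$$

Now sum over $i,a\in R$ and use $\sum_{i\in R}\sqrt{\mu_i}\le\sqrt{N\mu_R}$. ■

We can now prove the main theorem.

THEOREM 2 *Let $R$ be any set of $N$ tasks, let $w$ be any vector with $\|w\|^2\le m$, and put $\alpha=\sum_{i\in R}\alpha_i(w)$. As long as Learn-Tasks$(\varepsilon,T)$ has made at most $T$ mistakes,*

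$$\mu_R\le\frac{m+2(1+\varepsilon)\alpha+8(L/\varepsilon)^{5/3}\,Nm^{2/3}}{1-4\varepsilon}.$$

*No assumption is made about the labels of the tasks outside $R$.*

**Proof:** Write $\mu=\mu_R$, and let $B=4J\kappa\sqrt L\le24L^{5/2}/\varepsilon^2$. By Lemma 3, the Cauchy–Schwarz inequality and Lemma 5,

$$(1-\varepsilon)\mu-(1+\varepsilon)\alpha\le\Big\langle w,\sum_{i\in R}v_i\Big\rangle\le\sqrt{m\mu}+(mB)^{1/2}N^{3/4}\mu^{1/4}.$$

The first term on the right is at most $(m+\mu)/2$. For the second, the inequality $A_1^{1/4}A_2^{3/4}\le\frac14A_1+\frac34A_2$ with $A_1=4\varepsilon\mu$ gives

$$(mB)^{1/2}N^{3/4}\mu^{1/4}\le\varepsilon\mu+\tfrac34(4\varepsilon)^{-1/3}(mB)^{2/3}N\le\varepsilon\mu+4(L/\varepsilon)^{5/3}Nm^{2/3}.$$

Substituting both estimates and multiplying by 2 proves the theorem. ■

A single Perceptron that is told $R$ and pools its examples has the mistake bound $m+2\alpha$. Theorem 2 comes within a factor $1+O(\varepsilon)$ of this bound for all $2^n$ sets $R$ at once, apart from the additive term. Summing over a partition, and comparing with Theorem 1, gives the following.

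COROLLARY 1 *Suppose the tasks can be partitioned into $k$ clusters, each with one comparator of squared norm at most $m$, so that the total noise is $\alpha$. In at most $T$ trials, Learn-Tasks$(1/8,T)$ makes*

$$O\Big(\alpha+\min\big\{\,km+L^{5/3}nm^{2/3},\ \ Lkm+Ln\sqrt{km}\,\big\}\Big)$$

*mistakes.*

On binary relations, the same algorithm recovers the cost per row of Goldman and Warmuth, up to logarithmic factors.

COROLLARY 2 *Suppose each entry of an $n\times m$ binary relation is presented at most once. Then Learn-Tasks$(1/8,nm)$ makes at most $m+O(L^{5/4}N\sqrt m)$ mistakes on any set $R$ of $N$ identical rows.*

**Proof:** The instances of one row are orthogonal, so $r_t=x_t$ and $\|v_i\|^2=\mu_i$. For distinct $i,a\in R$, the numbers $z_t$ in the proof of Lemma 5 lie in $\{0,y_t\}$. Hence $\sum_tz_t^2=X=\langle v_i,v_a\rangle$. Since $\eta_0\le1$, Lemma 1 gives $X\le2L/\eta_0=O(L^{5/2})$. If $w$ is the common row, then

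$$\mu_R^2=\Big\langle w,\sum_{i\in R}v_i\Big\rangle^2\le m\big(\mu_R+O(L^{5/2}N^2)\big),$$

and the claim follows. ■

### 5.2. Evidence That the Exponent Is Optimal

Corollary 2 raises the question of whether $m^{2/3}$ can be replaced by $\sqrt m$ in Theorem 2. The following problem indicates that it cannot.

Fix $0<c<2/3$ and an integer $C\ge1$. For a growing dimension $D$, put

$$d=\lfloor D^{1-c}\rfloor,\qquad n=D^{6C},\qquad p=D^{-4C},\qquad\delta=D^{-1/4}.$$

The *hidden hyperplane problem* is to distinguish two distributions, each of which gives $d$ labeled examples to each of $n$ tasks.

- Under $Q$, all examples are independent. Each instance is a standard Gaussian vector in $\mathbb R^D$, and its label is an independent uniform sign.

- Under $P$, we draw a uniform unit vector $w$ and put each task in a set $R$ independently with probability $p$. Tasks outside $R$ receive examples as under $Q$. Each example of a task in $R$ has a uniform label $y$ and the instance $x=y\xi w+x'$. Here $\xi$ is uniform on $[\delta,2\delta]$ and $x'$ is a standard Gaussian vector in $w^\perp$. Given $w$, all these choices are independent.

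A *statistic of order $\ell$* is a sum $F=\sum_{|S|\le\ell}F_S$, where $F_S\in L^2(Q)$ is an arbitrary function of the examples of the tasks in $S$. This includes all polynomials of degree $\ell$ in the data, and it places no limit on the computation inside each $F_S$. Bounds for such statistics are a standard form of evidence for computational hardness (Hopkins, 2018; Brennan, Bresler, Hopkins, Li & Schramm, 2021).

THEOREM 3 *(a) Suppose a polynomial-time learner, possibly randomized and given $n$, $D$, $T$ and $m$, has the following guarantee. On every fixed sequence of $T$ trials, and for every set $R$ of tasks with a common separator of squared norm at most $m$,*

$$\mathbb E\,\mu_R\le\big(m^C+|R|\,m^{2/3-c}\big)\ln^C(nDT).$$

*Then $P$ and $Q$ can be distinguished in polynomial time with error probability $o(1)$.*

*(b) If $D\ge12$, then every statistic $F$ of order $\ell\le D^c/4$ satisfies*

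$$\big|\mathbb E_PF-\mathbb E_QF\big|\le4D^{-C}\sqrt{\operatorname{Var}_QF}.$$

**Proof:** (a) Normalize every instance to unit length, and present the $T=nd$ examples to the learner with $m=4D^{3/2}$. Answer $P$ if some task has at most $d/4$ mistakes, and answer $Q$ otherwise.

Under $Q$, each label is independent of everything the learner has seen before predicting it. So the mistake indicators are independent fair coins. By Hoeffding's inequality, the test errs with probability at most $ne^{-d/8}=o(1)$.

Under $P$, with probability $1-o(1)$ we have $|R|\ge D^{2C}/2$, and all instances have norm at most $2\sqrt D$ before normalization. Condition on data with these properties. The vector $2D^{3/4}w$ has squared norm $m$, and it separates every task in $R$ because $2D^{3/4}\delta/(2\sqrt D)=1$. The assumed guarantee gives

$$\frac{\mathbb E\,\mu_R}{|R|\,d}=O\big((D^{-C/2}+D^{-c/2})\ln^CD\big)=o(1).$$

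By Markov's inequality, with probability $1-o(1)$ some task in $R$ has at most $d/4$ mistakes.

(b) Let $q_w(x,y)$ be the density of one example of a task in $R$, given $w$, relative to an example under $Q$. It is bounded. Let $h_{w,i}$ be the product of $q_w$ over the $d$ examples of task $i$, minus 1. Then

$$\frac{dP}{dQ}=\mathbb E_w\prod_{i=1}^n(1+p\,h_{w,i})=\sum_SG_S,\qquad\text{where }\ G_S=p^{|S|}\,\mathbb E_w\prod_{i\in S}h_{w,i}.$$

Each $h_{w,i}$ has mean zero under $Q$. So $G_S$ is orthogonal to every function that ignores some task of $S$. In particular, the $G_S$ are pairwise orthogonal, and those with $|S|>\ell$ are orthogonal to $F$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E_PF-\mathbb E_QF\big)^2\le\operatorname{Var}_QF\cdot\sum_{1\le|S|\le\ell}\mathbb E_QG_S^2 .$$

Let $w'$ be an independent copy of $w$. The quantity $\psi=\mathbb E_Q[q_wq_{w'}]\ge0$ depends only on $\rho=\langle w,w'\rangle$, and

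$$\mathbb E_QG_S^2=p^{2|S|}\,\mathbb E_\rho\big(\psi^d-1\big)^{|S|}.$$

In the appendix we give a function $\bar\psi\ge\max\{1,\psi\}$ with $\mathbb E_\rho\bar\psi^{D/4}\le8$. Since $|\psi^d-1|\le\bar\psi^d$ and $d\ell\le D/4$,

$$\sum_{1\le|S|\le\ell}\mathbb E_QG_S^2\le8\big((1+p^2)^n-1\big)\le8\big(e^{np^2}-1\big)\le16D^{-2C}.$$

Taking square roots completes the proof. ■

Thus, if the hidden hyperplane problem has no polynomial-time solution for any $c$ and $C$, then the exponent $2/3$ in Theorem 2 is optimal. This remains so even if the first term is allowed to be an arbitrary polynomial in $m$.

## 6. Concluding Remarks

We have shown that multiplicative weights on pairs of learners can exploit hidden clusters of large-margin classifiers in polynomial time, with no distributional assumption. The method has two independent parts. Lemmas 2 and 3 replace each task's mistakes by nearly orthogonal vectors while preserving the margin. The remaining experts express the structure that the tasks are believed to share. Other kinds of shared structure may be handled by changing only the second part.

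Our evidence for optimality has two limitations. It rests on a hypothesis about a specific planted problem, and a reduction from a standard assumption would be preferable. It also applies to the per-cluster guarantee, in which the other tasks are arbitrary. We do not know whether the exponent can be lowered when all tasks are promised to lie in large clusters, or whether the term $n\sqrt{km}$ can be improved for small $k$. Finally, the orthogonalization uses Euclidean geometry in an essential way. Is there a comparable result for the classes learned by Winnow?

## Appendix

We prove the estimate used in Theorem 3(b). Let $f$ be the density of $\xi$, and let $\varphi$ be the standard normal density. Then

$$q_w(x,y)=\frac{f(y\langle w,x\rangle)}{\varphi(\langle w,x\rangle)}.$$

Under $Q$, the variables $y\langle w,x\rangle$ and $y\langle w',x\rangle$ are jointly normal, with mean 0, variance 1 and correlation $\rho$. Let $\xi'$ be an independent copy of $\xi$. Dividing the joint normal density by the product of its marginals gives, for $|\rho|<1$,

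$$\psi(\rho)=(1-\rho^2)^{-1/2}\ \mathbb E\exp\left(\frac{2\rho\xi\xi'-\rho^2(\xi^2+\xi'^2)}{2(1-\rho^2)}\right).$$

Since $\xi^2+\xi'^2\ge2\xi\xi'$, the exponent is at most $\xi\xi'\rho/(1+\rho)$, which is at most $4\delta^2|\rho|$. So we may take

$$\bar\psi(\rho)=(1-\rho^2)^{-1/2}e^{4\delta^2|\rho|}.$$

The density of $\rho$ on $(-1,1)$ is $c_D(1-\rho^2)^{(D-3)/2}$, where

$$c_D=\frac{\Gamma(D/2)}{\sqrt\pi\,\Gamma((D-1)/2)}\le\sqrt{\frac D{2\pi}}.$$

For $D\ge12$ we have $(D-3)/2-D/8\ge D/4$. Also $\delta^2D=\sqrt D$. Using $1-\rho^2\le e^{-\rho^2}$ and substituting $u=\sqrt D\rho$, we obtain

$$\mathbb E_\rho\bar\psi^{D/4}\le\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-u^2/4+|u|}\,du\le2\sqrt2\,e<8 .$$

## Notes

1. We write $\lg$ and $\ln$ for the logarithms to base 2 and base $e$. If every task is separable and a bound on $m$ is known, the number of trials may be unlimited. One chooses $T$ polynomial in $n$, $m$ and $\ln D$, and larger than the bound of Corollary 1 with $k=n$. Then the $T$-th mistake never occurs.

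2. The recorded instances and the current one span at most $T+1$ dimensions. An orthonormal basis for this span can be built incrementally from inner products. Hence the results hold in any Hilbert space, with $D$ replaced by $T+1$.

3. We work in the real-number model. Exact votes are not needed. If the weighted sum is computed to within $1/T$, then the total weight grows by at most 1 over $T$ mistakes, and the definition of $L$ allows for this.
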